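# The Memory Cost of Continual Learning in Modern Hopfield Networks and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeda, Oizumi and Karakida proposed that the Hopfield energy of a sample tells us whether a generative model will forget it and whether it should be replayed. They proved this for one cluster and one outlier, and left large and structured memory sets open. We show that, for arbitrary data, energy is the logarithm of the memory needed to retain a sample. We average the energy over thermal noise, which makes it equal to the sample's diffusion loss. A simple rehearsal rule with $K$ memories retains every sample of energy below $(1-o(1))\log K$, with error terms independent of the dimension. Every $K$-memory network forgets almost all samples sufficiently far above this level. We then determine the memory needed to forget nothing. If the data have Gaussian channel capacity $C$, a one-pass learner storing $d\,e^{C+o(C)}$ vectors matches joint training on every individual sample, for any number of tasks. No learner of any kind can guarantee this with fewer than $e^{C-O(1)}$ samples and bits. The learner maintains exact samples of the jointly trained model, tagged with noisy values of their energies, without ever forming that model.

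## 1 Introduction

Generative models are often trained on one task after another, and replaying stored samples is the standard protection against forgetting. A replay buffer is much smaller than the data it stands for. This raises two questions: *which* samples can a given amount of memory protect, and *how much* memory protects them all?

Modern Hopfield networks (MHNs) [2] are a natural setting for these questions, because their Boltzmann distributions are the noisy marginals of ideally trained diffusion models [3]. Takeda et al. [1] used this link to define forgetting sample by sample, as a rise in energy. For an equal-angular cluster and an orthogonal outlier under a small rotation, they showed that the high-energy outlier is forgotten more and gains more from replay. They proposed replaying the $K$ samples of highest energy. Their analysis gives no guarantee for a buffer, and they list growing memory sets and richer data manifolds as an open problem.

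In this work we answer both questions with no assumption on the data or on how the tasks are related. The main contributions are as follows.

- **An energy threshold for forgetting (Theorems 4.1 and 4.3).** Rehearse any sample of energy at most $R$ that is found to be forgotten. This can happen only $e^{R+o(R)}$ times, whatever the dimension and the number of samples. Conversely, on every dataset, any network with $K$ memories forgets almost all samples whose energy is well above $\log K$. The threshold is sharp when $K$ is exponential in the dimension.

- **The memory cost of continual learning (Theorems 5.2 and 5.3).** Let $C$ be the Shannon capacity of the data set as an input alphabet for the Gaussian channel. At fixed accuracy and confidence, the least memory that matches joint training on every sample of every stream from this set satisfies
$$
e^{C-O(1)}\;\le\;\text{memory}\;\le\; d\,e^{C+O(\sqrt{C\log C})}\qquad(C\ge2).
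$$
The upper bound takes one pass and does not depend on the number of tasks. The lower bound also covers regularization, distillation and generative replay.

- **Consequences for learned scores (Proposition 5.5).** The model to be retained may be any trained denoising network. The guarantees also pass to any network that fits the buffer accurately enough.

Energy thus has an operational meaning: in the worst case, each further nat of energy costs a factor $e$ in memory.

## 2 Related Work

**Modern Hopfield networks and diffusion models.** The storage capacity of MHNs has been computed for random patterns [4] and for manifold models [5]. Biroli et al. [6] located the memorization transition of the empirical score. Hunt et al. [7] showed that, under tail conditions, it occurs where mutual information equals the log of the sample size. These works concern a model that holds its whole training set. We ask how much of an arbitrary training set must be kept.

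**Memory in continual learning.** Exact continual learning can require perfect memory [8], and PAC continual learning needs memory linear in the number of tasks [9]. Xu [10] gives nearly tight bounds for protective updates in regression. For diffusion models at a fixed noise level, we find that the number of tasks does not matter. Replaying the most damaged samples [11] and storing model outputs next to samples [12] are established heuristics, and our two constructions resemble them.

**Compression of Gaussian mixtures.** The closest classical result is the resolvability theorem of Han and Verdú [13]: asymptotically, $e^{C}$ inputs reproduce any output distribution of a channel. Ma et al. [14] give sharp rates for approximation by finite Gaussian mixtures. Both control an average, so rare samples may be lost entirely. Attention coresets and sketches [15, 16] protect individual queries, with sizes governed by the radii of keys and queries. Zhang [17] estimates aggregate kernel statistics in a stream. Our guarantees hold for each sample and are governed by its energy.

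**Techniques.** Our rehearsal step is the vertex-direction step for mixtures [18, 19]. The new point is a dimension-free bound on the number of steps needed to protect every point. The energy tags adapt the suffix counters of Alon et al. [20], which were used for entropy estimation in [21]. We apply Ehrhard's inequality [22] to convex functions in the manner of Paouris and Valettas [23]. The proof of Theorem 4.3 is a form of the Shannon lower bound.

## 3 Preliminaries

### 3.1 Modern Hopfield Energy

For memories $x_i\in\mathbb R^d$ with weights $w_i>0$, let
$$
E(\xi)=-\frac1\beta\log\sum_i w_i\,e^{-\beta\|\xi-x_i\|^2/2}.
$$
For unit-norm memories and equal weights, this is the energy of [1, 2] up to a constant. We multiply all vectors by $\sqrt\beta$, so that $\beta=1$.

Let $\varphi_x$ be the density of $\mathcal N(x,I_d)$, and write $\mathbb E_x,\mathbb P_x$ for $\xi\sim\varphi_x$. A *network* is a finite sum $q=\sum_iw_i\varphi_{x_i}$, and its *mass* is $|q|=\sum_iw_i$. It is *normalized* if $|q|=1$, in which case it is the Boltzmann density of $E$. Logarithms are natural. Implied constants are absolute unless stated otherwise.

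### 3.2 Thermal Energy and Diffusion Loss

The *thermal energy* of $x$ under a network or probability density $f$ is
$$
\mathcal E(x\mid f)=\mathbb E_x\log\frac{\varphi_x(\xi)}{f(\xi)}.
$$
For a network this equals $\mathbb E_xE(\xi)-d/2$, and for a density it equals $\mathrm{KL}(\varphi_x\|f)$. It decreases when $f$ increases, and $\mathcal E(x\mid af)=\mathcal E(x\mid f)-\log a$. An isolated sample among $n$ has energy close to $\log n$, while a sample in a large tight cluster has much less. From now on, the energy of a sample means its thermal energy.

When a model $p$ is replaced by $q$, the *forgetting* at $x$ is
$$
\mathcal E(x\mid q)-\mathcal E(x\mid p).
$$
This is the intrinsic forgetting of [1], averaged over the thermal noise around $x$. The average stops a general model from scoring well by placing narrow spikes on the samples.

It also gives an exact link to diffusion models. For a denoiser $g=(g_s)$ indexed by the signal-to-noise ratio, the loss on $x$ is
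$$
\mathcal L_g(x)=\frac12\int_0^1\mathbb E\big\|x-g_s(x+Z/\sqrt s)\big\|^2\,ds,\qquad Z\sim\mathcal N(0,I_d).
$$
If $m$ is the optimal denoiser for the weighted memories of a normalized network $q$, then [24, 25]
$$
\mathcal L_m(x)=\mathcal E(x\mid q).\tag{1}
$$
So forgetting is the increase in the sample's own diffusion loss, over all noise variances above $1/\beta$.

### 3.3 Capacity of a Data Set

For a finitely supported distribution $\nu$, put $p_\nu=\sum_x\nu(x)\varphi_x$ and $I(\nu)=\sum_x\nu(x)\mathcal E(x\mid p_\nu)$. This is the mutual information between $x\sim\nu$ and $x+Z$. Every density $f$ satisfies
$$
\sum_x\nu(x)\,\mathcal E(x\mid f)=I(\nu)+\mathrm{KL}(p_\nu\|f).\tag{2}
$$
The *capacity* of a finite set $X$ is $C(X)=\max_\nu I(\nu)$, over distributions on $X$. A maximizer $\nu^*$ and its network $p^*$ satisfy [26, Chapter 5]
$$
\mathcal E(x\mid p^*)\le C(X)\ \text{ on }X,\qquad\text{with equality on the support of }\nu^*.\tag{3}
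$$
For an infinite set, take the supremum over finite subsets.

In the original units, data in the unit ball have $C\le\frac d2\log(1+\beta/d)$. Data covered by $N_r$ balls of radius $r$ have $C\le\log N_r+\beta r^2/2$, by (2). Hence $e^C$ grows at most like $\beta^{k/2}$ on a fixed compact $k$-dimensional manifold.

## 4 Energy as a Threshold for Forgetting

Fix an energy level $R\ge1$ and a tolerance $0<\varepsilon\le1$. Throughout, we write
$$
L=\log(eR/\varepsilon),\qquad R^+=R+2\sqrt{RL}+O(\sqrt R+L).
$$

### 4.1 Theoretical analysis: rehearsing forgotten samples

**Setup.** Let $\mathcal X\subseteq\mathbb R^d$ be any set. A *target* is a function $T:\mathcal X\to[0,R]$. It is *attainable* if some probability density $f$ has $\mathcal E(x\mid f)\le T(x)$ on $\mathcal X$. The main example is the energy under the Task-1 model, restricted to the samples of energy at most $R$.

**Rehearsal rule.** Start from any normalized network $q$. Whenever some $x\in\mathcal X$ has $\mathcal E(x\mid q)>T(x)+\varepsilon$, update
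$$
q\leftarrow(1-w)\,q+w\,\varphi_x .\tag{4}
$$
The step $w$ depends only on $R$ and $\varepsilon$, and is given in (10). Each update weakens all other memories, so it can cause new forgetting. Nevertheless, the process stops.

**Theorem 4.1 (Low-energy samples can all be retained).** *For every attainable target and every order in which forgotten points are chosen, the rehearsal rule makes at most $e^{R^+}$ updates. Hence some normalized network with at most $e^{R^+}$ memories, all in $\mathcal X$, satisfies*
$$
\mathcal E(x\mid q)\le T(x)+\varepsilon\qquad\text{for every }x\in\mathcal X .
$$

*Proof sketch.* Let $p$ attain the target. If $x$ is forgotten, Jensen's inequality gives $\mathbb E_x[p/q]>1+\varepsilon$, so $\varphi_x$ is a descent direction for $\mathrm{KL}(p\|q)$. The usable step length is limited by $\varphi_x/p$, which is rarely above $e^{R^+}$ by Ehrhard's inequality. Each update therefore improves a bounded version of the divergence by $e^{-R^+}$. The full derivation is in Appendix B. $\square$

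**Protecting a whole task.** Let Task 1 have samples $X$ and model $f$. The target
$$
T(x)=\min\{\mathcal E(x\mid f)+\varepsilon,\ C(X)+\log(3/\varepsilon)\}
$$
is attained by $(1-\frac\varepsilon3)f+\frac\varepsilon3p^*$. So, for fixed $\varepsilon$, a buffer of $e^{C+o(C)}$ real samples has forgetting at most $2\varepsilon$ on all of $X$.

The buffer is chosen without knowing Task 2. If it later receives a share $\pi$ of the training weight, each energy rises by at most a further $\log(1/\pi)$. Replaying all of Task 1 incurs the same dilution when the tasks are far apart.

A fixed ranking by energy has no such guarantee. Take $K$ copies of one point and $K+1$ copies of a distant point. The top-$K$ rule keeps only the first point and forgets the majority by an arbitrarily large amount, although $C\le\log2$.

The second term of $R^+$, including its constant, is forced by a set of orthogonal outliers. Let $\Phi$ be the standard normal distribution function.

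**Proposition 4.2 (The second-order term is needed).** *Let $X$ consist of $N$ orthogonal vectors of norm $\sqrt{2R}$ with equal weights, and let $\varepsilon\le1/8$. All samples have energy at most $R$. A weighted buffer of $K<N$ samples with forgetting below $\varepsilon$ on $X$ satisfies*
$$
\log K>R+\sqrt{2R}\;\Phi^{-1}(1-4\varepsilon)-\log4 .
$$

When $\log R\ll\log(1/\varepsilon)\ll R$, both this bound and $R^+$ equal $R+(2+o(1))\sqrt{RL}$.

### 4.2 Theoretical analysis: samples above the threshold

The next result holds for each individual dataset. The memories of the new network may be synthetic, and may be trained in any way.

**Theorem 4.3 (High-energy samples are forgotten).** *Let $\mu$ be the empirical distribution of a dataset in $\mathbb R^d$, and let $q$ be any normalized network with $K$ memories. For all $t,F\ge0$,*
$$
\mu\Big\{x:\ \mathcal E(x\mid p_\mu)>\log K+t+\sqrt{d(t+F)},\quad \mathcal E(x\mid q)-\mathcal E(x\mid p_\mu)\le F\Big\}\le e^{-t}.
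$$

*Proof sketch.* If many high-energy samples were retained, $q$ would be close to their noisy distribution. That distribution has more entropy than $K$ Gaussians can supply. Appendix C gives the details and proves Proposition 4.2. $\square$

For example, let $K=e^{\alpha d}$, fix $0<\eta<\min(\alpha,1)$, and let $d$ be large. Rehearsal retains every sample of energy at most $(\alpha-\eta)d$. Under any $K$-memory network, every sample of energy at least $(\alpha+\eta)d$ is forgotten by more than $\eta^2d/16$, apart from a fraction $e^{-\eta^2d/16}$ of the dataset. This holds for any number of samples on any manifold.

## 5 The Memory Cost of Matching Joint Training

Rehearsal needs access to the old samples and their energies. After many tasks, neither is available. Repeatedly compressing the buffer would add an error each time.

We therefore consider an arbitrary stream $y_1,y_2,\dots\in\mathbb R^d$, fixed in advance and read once, with no task boundaries. The benchmark is joint training on everything seen:
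$$
p_n=\frac1n\sum_{t\le n}\varphi_{y_t}.
$$

### 5.1 Theoretical analysis: energy-tagged replay

**Tagged buffer.** The buffer has $m$ independent slots. Each holds a state $\xi\in\mathbb R^d$ and a tag $a>0$. When $y_t$ arrives, each slot does the following.

- With probability $1/t$, it draws a new $\xi\sim\varphi_{y_t}$ and sets $a=U\varphi_{y_t}(\xi)$, with $U$ uniform on $(0,1)$.
- Otherwise, it keeps $\xi$ and adds $\varphi_{y_t}(\xi)$ to $a$.

A tag sees only the samples that arrive from its last reset onward. Even so, $(\xi,a/n)$ is *exactly uniform on the region under the graph of $p_n$*, in whatever order the data came. Thus $\xi$ is a sample of the joint model. Up to a constant, $-\log(a/n)$ is its Hopfield energy plus an independent exponential variable.

With the small parameter $\tau$ specified in Appendix D, define
$$
\widehat{\mathcal E}(x)=\log\frac1\tau-\frac1m\sum_{k=1}^m\frac{\varphi_x(\xi_k)}{\tau\varphi_x(\xi_k)+a_k/n}.\tag{5}
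$$

**Proposition 5.1 (Tags retain the low-energy landscape).** *Let $0<\delta<1$. With $m=(d+\log\frac1\delta)\,e^{R^+}$ slots, for every stream and every $n$, with probability at least $1-\delta$,*
$$
\big|\min\{\widehat{\mathcal E}(x),R\}-\min\{\mathcal E(x\mid p_n),R\}\big|\le\varepsilon\qquad\text{for all }x\in\mathbb R^d.
$$

The tags therefore supply the targets that rehearsal needs. This leads to the main result.

**Theorem 5.2 (Continual learning without forgetting).** *Given $R,\varepsilon,\delta$, there is a one-pass learner that stores a counter and at most*
$$
M=\big(d+\log\tfrac1\delta\big)\,e^{R^+}
$$
*vectors, each with one scalar. For every stream and every $n$, it outputs a normalized network $q_n$ with at most $M$ memories. With probability at least $1-\delta$, the inequality*
$$
\mathcal E(x\mid q_n)\le\mathcal E(x\mid p_n)+\varepsilon
$$
*holds simultaneously*

*(a) for every $x\in\mathbb R^d$ with $\mathcal E(x\mid p_n)\le R$, and*

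*(b) for every sample $x\in\{y_1,\dots,y_n\}$, provided $C(\{y_1,\dots,y_n\})\le R$.*

*In case (b), also $\mathrm{KL}(p_n\|q_n)\le\varepsilon$.*

*Proof sketch.* Rehearsal against the targets (5) gives (a). For (b), a second buffer admits an arriving sample only if its energy under that buffer exceeds $R+1$. This buffer stays small when $C\le R$. Mixing it in caps the energy of every past sample slightly above $R$, which protects the samples that rehearsal misses. See Appendix D. $\square$

### 5.2 Theoretical analysis: a lower bound for all learners

A *$(K,B)$-learner* keeps at most $K$ of its samples, with their positions in the stream, and $B$ further bits. From these and its random seed it outputs an arbitrary density. The bits may encode network weights, Fisher information, distilled data or a generator. The learner may know the set $X$ in advance, see all the data at once, and use unlimited computation.

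**Theorem 5.3 (No learner needs less).** *Let $X$ be any finite set, and put $n=4(K+B)\ge4$. For every $(K,B)$-learner there is a stream $y_1,\dots,y_n\in X$ on which, with probability at least $4/5$, the output $q$ satisfies*
$$
\mathcal E(y_i\mid q)-\mathcal E(y_i\mid p_n)>C(X)-\log n-8
$$
*for at least half of the indices $i$. All samples of this stream have $\mathcal E(y_i\mid p_n)\le\log n$.*

*Proof sketch.* Draw the stream from $\nu^*$. A fixed density gives energy below $C-8$ to at most an $e^{-8}$ fraction of $\nu^*$. The learner has too few states to do much better on the samples it discarded. See Appendix E. $\square$

Thus forgetting at most one nat requires $K+B\ge e^{C(X)-11}$. Taking $C(X)$ large also shows that part (a) of Theorem 5.2 requires memory $e^{R-O(1)}$.

*Remark (precision).* The tags do not hide information in long real numbers. Suppose the data lie in a ball of radius $\rho$. Then $\mathcal E(x\mid p_n)\ge(\|x\|-\rho)_+^2/2$, so only bounded $x$ matter. An error $\zeta$ in $\log(\varphi_x(\xi_k)/a_k)$ changes a summand of (5) by a factor of at most $e^{\zeta}$. It therefore suffices to store $\xi_k$ and $\log a_k$ with $O(\log(nM(2+\rho)/\varepsilon\delta))$ bits per number.

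### 5.3 Application to Diffusion Models

By (1), the results above are statements about the per-sample loss of ideally trained diffusion models. Two further results bring them closer to practice. Both are proved in Appendix F.

**Replay without search.** The read-out in Theorem 5.2 searches $\mathbb R^d$ for forgotten points. The search can be dropped if each sample is compared with joint training at the end of its own task.

**Proposition 5.4.** *Suppose the stream arrives in $S$ tasks, and the current task can be read twice. There is a learner with memory $(d+\log\frac S\delta)e^{R^+}$, taking $\varepsilon=1$, that evaluates thermal energies only at samples of the current task. Its output $q_n$ is a weighted buffer of real samples. With probability at least $1-\delta$, at the end of every task, each sample $x$ whose task ended at time $t\le n$ satisfies*
$$
\mathcal E(x\mid q_n)\le\mathcal E(x\mid p_t)+\log\frac nt+\log\log(eR)+O(1),
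$$
*provided $\mathcal E(x\mid p_t)+\log(n/t)\le R$.*

Here $\log(n/t)$ is the dilution described in Section 4.1.

**Learned scores.** Neither the old model nor the new one has to be a Hopfield network.

**Proposition 5.5.** *Let $g$ be any bounded measurable denoiser.*

*(a) Its loss $\mathcal L_g$ is an attainable target on $\{x:\mathcal L_g(x)\le R\}$. Thus Theorem 4.1 applies to the losses of any trained Task-1 network.*

*(b) Suppose the weighted training loss of $g$ on a normalized buffer $q$ is within $\gamma$ of the minimum. Suppose also that $x$, the buffer and the values of $g$ lie in a convex set of diameter $\rho$. With $D=\mathcal E(x\mid q)$, for every $v\ge0$,*
$$
\mathcal L_g(x)\le D+\rho\Big(2\gamma\,e^{(\sqrt D+\sqrt v+1)^2}+\rho^2e^{-v}\Big)^{1/2}.
$$

Part (b) covers samples outside the buffer and makes no assumption on the architecture.

## 6 Conclusion and Limitations

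Energy determines what a bounded memory can retain. With $K$ memories the threshold lies at $\log K$, and rehearsing forgotten samples reaches it. Retaining everything costs the exponential of the capacity of the data. To leading order in the exponent, this cost is the same whether the data come at once or in an arbitrarily long sequence of tasks.

**Limitations.** (i) The updates in Theorem 5.2 need only kernel and energy evaluations, but we have no efficient algorithm for its final read-out. Proposition 5.4 avoids the read-out at the price of a weaker guarantee. (ii) We control the loss integrated over noise levels. We do not control the energy at the clean sample or the reconstruction error at a single level. (iii) Theorem 5.3 is a worst case over streams in a given set. Theorem 4.3 holds for each dataset, but only for Hopfield networks and with a window of order $\sqrt d$. (iv) At very low noise $C(X)$ approaches $\log|X|$, and no substantial saving is possible. (v) Proposition 5.5(b) requires a very accurate fit. We do not analyze the optimization, and we report no experiments.

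# Appendices

## A Two Properties of the Thermal Energy

For a fixed finite set of memories, $|\log p_\nu(\xi)|$ is bounded by a quadratic in $\xi$, uniformly in $\nu$. Hence $\mathcal E(x\mid p_\nu)$ and $I(\nu)$ are continuous in $\nu$.

### A.1 Attainable targets are attained by networks

**Lemma A.1.** *If $T$ is attainable on a finite set $X$, then some normalized network $p$ has $\mathcal E(x\mid p)\le T(x)$ on $X$.*

*Proof.* Let $\nu$ maximize $J(\nu)=I(\nu)-\sum_x\nu(x)T(x)$. Applying (2) to a density that attains $T$ gives $J(\nu)\le0$. Fix $x\in X$ and put $\nu_\lambda=(1-\lambda)\nu+\lambda\delta_x$. By (2),
$$
J(\nu)\ge J(\nu_\lambda)\ge(1-\lambda)J(\nu)+\lambda\big[\mathcal E(x\mid p_{\nu_\lambda})-T(x)\big].
$$
So the bracket is at most $J(\nu)\le0$. Let $\lambda\to0$ and take $p=p_\nu$. $\square$

### A.2 The energy bounds its own fluctuations

Let $\gamma_d$ be the standard Gaussian measure. Ehrhard's inequality [22] states that, for nonempty closed convex sets $A_0,A_1$ and $0<\lambda<1$,
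$$
\Phi^{-1}\gamma_d\big((1-\lambda)A_0+\lambda A_1\big)\ge(1-\lambda)\Phi^{-1}\gamma_d(A_0)+\lambda\Phi^{-1}\gamma_d(A_1).
$$

**Lemma A.2.** *Let $q$ be a normalized network and $D=\mathcal E(x\mid q)$. Let $Y=\log(\varphi_x/q)(\xi)$ with $\xi\sim\varphi_x$. For $v\ge0$ and $r\ge2$,*
$$
\mathbb P_x\big(Y>(\sqrt D+\sqrt v+1)^2\big)\le e^{-v},\tag{6}
$$
$$
\|Y-D\|_r\le4r(\sqrt D+1).\tag{7}
$$

*Proof.* We have $Y=-F(Z)$, where
$$
F(z)=\log\sum_iw_i\exp\big(\langle x_i-x,z\rangle-\|x_i-x\|^2/2\big)
$$
is convex and $\mathbb Ee^{F(Z)}=1$. Define
$$
h(s)=\inf\{c:\ \mathbb P(F(Z)\le c)\ge\Phi(s)\}.
$$
This function is finite and nondecreasing, and $F(Z)$ has the law of $h(G)$ for $G\sim\mathcal N(0,1)$. Ehrhard's inequality, applied to the sets $\{F\le h(s)\}$, shows that $h$ is convex.

Let $a\ge0$ be a subgradient of $h$ at $s$. Bounding $h$ below by its tangent gives $1=\mathbb Ee^{h(G)}\ge e^{h(s)-as+a^2/2}$. Hence
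$$
h(s)\le as-a^2/2\le s^2/2.\tag{8}
$$
Write $h(0)=-b^2/2$ with $b\ge0$. There are three ranges of $s$.

- For $s\le0$, we have $h(s)\ge h(0)-b|s|$, because (8) bounds the subgradients at $0$ by $b$.
- For $0\le s\le b$, convexity and $h(b)\le b^2/2$ give $h(s)\le h(0)+bs$.
- For $s\ge b$, we have $h(s)\le s^2/2=h(0)+bs+(s-b)^2/2$.

Together with monotonicity, these give
$$
|h(s)-h(0)|\le b|s|+s_+^2/2.\tag{9}
$$
Next,
$$
b^2/2-D=\mathbb Eh(G)-h(0)\le b\,\mathbb EG_++\tfrac12\mathbb EG_+^2\le b/2+1/4,
$$
so $b\le\sqrt2(\sqrt D+1)$.

With probability at least $1-e^{-v}$ we have $G\ge-\sqrt{2v}$. On that event,
$$
-h(G)\le b^2/2+b\sqrt{2v}\le(b/\sqrt2+\sqrt v)^2.
$$
This proves (6). Finally, (9) and $\|G\|_r\le\sqrt r$ give
$$
\|Y-D\|_r\le2\|h(G)-h(0)\|_r\le2(b\sqrt r+r),
$$
which implies (7). $\square$

## B Full Derivation of Theorem 4.1

### B.1 Parameters

Given $(R,\varepsilon)$, set
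$$
\theta=\frac{\varepsilon}{10^6RL^2},\qquad u=\log\frac1\theta,\qquad A=e^{(\sqrt R+\sqrt u+1)^2},\qquad w=\frac{\varepsilon\theta}{8A}.\tag{10}
$$
Then $u=L-1+2\log L+\log10^6$. It follows that $3\le u\le17L$ and $\sqrt u\le\sqrt L+O(1)$. Consequently,
$$
\theta Ru^2\le\frac{\varepsilon}{600},\qquad\frac{u}{\varepsilon w}\le e^{R^+}.\tag{11}
$$

### B.2 Progress from one rehearsal

**Lemma B.1.** *Let $p$ be a normalized network with $\mathcal E(x\mid p)\le R$. Let $q$ be a network of mass at most $2u$, possibly zero, with $\mathcal E(x\mid q)>\mathcal E(x\mid p)+\varepsilon$. Then*
$$
\int p\,\log\Big(1+\frac{w\varphi_x}{\theta p+q}\Big)\ge w\Big(1+\frac\varepsilon3\Big).
$$

*Proof.* Let $\Gamma=\{\varphi_x\le Ap\}$. By (6), $\mathbb P_x(\Gamma^c)\le\theta$.

By continuity, there is $\lambda\in(0,1)$ such that $q'=(1-\lambda)q+\lambda p$ has $\mathcal E(x\mid q')=\mathcal E(x\mid p)+\varepsilon$. Put $V=1+\log(p/q')$, so that $\mathbb E_xV=1+\varepsilon$.

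The normalization of $q'$ gives $x$ energy at most $R+1+\log(2u)\le R+u$. Applying (7) to it and to $p$, we get for $r\ge2$
$$
\|V\|_r\le2+4r(\sqrt R+1)+4r(\sqrt{R+u}+1)\le13r\sqrt{Ru}.
$$

Since $p/q'\ge V$ and $s\mapsto s/(1+\theta s)$ is increasing on $[0,\infty)$,
$$
\frac p{\theta p+q'}\ge V-\theta V^2.
$$
(For $V<0$ this is trivial.) Hölder's inequality with exponent $u$ gives
$$
\mathbb E_x\big[|V|1_{\Gamma^c}\big]\le\theta^{1-1/u}\|V\|_u=e\theta\|V\|_u.
$$
Therefore, by (11),
$$
\mathbb E_x\Big[\frac{1_\Gamma\,p}{\theta p+q'}\Big]\ge1+\varepsilon-e\theta\|V\|_u-\theta\|V\|_2^2\ge1+\varepsilon-300\,\theta Ru^2\ge1+\frac\varepsilon2.
$$
By convexity,
$$
\frac p{\theta p+q'}\le(1-\lambda)\frac p{\theta p+q}+\lambda,
$$
so the same lower bound holds with $q$ in place of $q'$.

On $\Gamma$, the ratio $s=w\varphi_x/(\theta p+q)$ is at most $wA/\theta=\varepsilon/8$. Thus $\log(1+s)\ge s/(1+\varepsilon/8)$ there. Off $\Gamma$, the integrand is nonnegative. The integral is therefore at least
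$$
\frac{w}{1+\varepsilon/8}\,\mathbb E_x\Big[\frac{1_\Gamma\,p}{\theta p+q}\Big]\ge w\,\frac{1+\varepsilon/2}{1+\varepsilon/8}\ge w\Big(1+\frac\varepsilon3\Big).\qquad\square
$$

### B.3 Proof of Theorem 4.1

Suppose the rule makes $k$ updates. Let $p$ be given by Lemma A.1 for the finitely many points used. Define
$$
\Psi(q)=\int p\log\Big(\theta+\frac qp\Big).
$$
By Jensen's inequality,
$$
\log\theta\le\Psi(q)\le\log(\theta+|q|).\tag{12}
$$
After the update (4), the new value of $\theta+q/p$ is at least $(1-w)(\theta+q/p+w\varphi_x/p)$. By Lemma B.1 and $w\le\varepsilon/8$, the potential rises by at least
$$
\log(1-w)+w(1+\varepsilon/3)\ge-w(1+\varepsilon/7)+w(1+\varepsilon/3)\ge w\varepsilon/6.
$$
The mass stays equal to $1$, so (11) and (12) give
$$
k\le\frac{6\log(1+1/\theta)}{\varepsilon w}\le e^{R^+}.
$$
Starting from a single memory in $\mathcal X$ gives the second claim. $\square$

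### B.4 An append-only variant

An *accumulator* with parameters $(R,\varepsilon)$ starts at $Q=0$. When a point $x\in\mathcal X$ is presented, it repeats $Q\leftarrow Q+w\varphi_x$ until $\mathcal E(x\mid Q)\le T(x)+\varepsilon$. Since $Q$ only grows, this inequality then holds forever.

**Lemma B.2.** *If $T$ is attainable, the mass of the accumulator stays below $2u$. In particular, it has at most $2u/w\le e^{R^+}$ memories.*

*Proof.* Suppose some update first brings the mass to $\kappa\ge2u$. Take $p$ from Lemma A.1 for the points used so far. By Lemma B.1, every update has raised $\Psi$ by at least $w$. Then (12) gives $\kappa\le\log(1+\kappa/\theta)$. But $\kappa\ge2u\ge6$ implies
$$
e^\kappa\ge e^ue^{\kappa/2}\ge(1+\kappa)/\theta>1+\kappa/\theta,
$$
a contradiction. $\square$

## C Full Derivation of Theorem 4.3 and Proposition 4.2

### C.1 Proof of Theorem 4.3

Suppose the set in the theorem has $\mu$-measure above $e^{-t}$. Let $\nu$ be $\mu$ conditioned on it. Then $p_\nu\le e^tp_\mu$, so $\mathrm{KL}(p_\nu\|p_\mu)\le t$. Applying (2) to $p_\mu$ and to $q$ gives
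$$
I(\nu)>\log K+\sqrt{d(t+F)},\qquad\mathrm{KL}(p_\nu\|q)\le t+F.\tag{13}
$$

Write $q=\sum_{j\le K}w_j\varphi_{b_j}$. Draw $W\sim p_\nu$, and then draw $J=j$ with probability $w_j\varphi_{b_j}(W)/q(W)$. Put $V=W-b_J$. The divergence of the law of $(J,W)$ from $w_j\varphi_{b_j}(\xi)$ equals $\mathrm{KL}(p_\nu\|q)$. Under the latter law, $\xi-b_j$ is standard normal. So data processing gives
$$
\mathrm{KL}(P_V\|\varphi_0)\le t+F.
$$

Let $\mathsf h$ denote differential entropy, and put $s=\mathsf h(V)-\mathsf h(Z)$. We have
$$
\mathsf h(V)\ge\mathsf h(W\mid J)\ge\mathsf h(W)-\log K=\mathsf h(Z)+I(\nu)-\log K.
$$
Thus (13) gives $s>\sqrt{d(t+F)}$. Gaussians maximize entropy at a given second moment, so $\mathbb E\|V\|^2\ge de^{2s/d}$. Hence
$$
\mathrm{KL}(P_V\|\varphi_0)=\frac{\mathbb E\|V\|^2-d}2-s\ge\frac d2\big(e^{2s/d}-1\big)-s\ge\frac{s^2}d>t+F,
$$
a contradiction. $\square$

### C.2 Proof of Proposition 4.2

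Take the samples to be $ae_1,\dots,ae_N$ with $a=\sqrt{2R}$. By symmetry they have equal energy. By (2) with $f=\varphi_0$, that energy is at most $R$.

Let $q$ be a normalized network on $K$ of the samples, and let $x$ be an omitted sample. The ratio $q/\varphi_0$ depends only on the $K$ coordinates of the buffer, and these are standard normal under $\varphi_x$. Thus $\mathcal E(x\mid q)=R+\mathrm{KL}(\varphi_0\|q)$. The forgetting at $x$ is therefore at least $\mathrm{KL}(\varphi_0\|q)$.

Put $t=\Phi^{-1}(1-4\varepsilon)$, and suppose $K\le e^{R+at}/4$. Let $H$ be the event that some buffer coordinate exceeds $a+t$. Then $q(H)\ge4\varepsilon$, while
$$
\varphi_0(H)\le K\big(1-\Phi(a+t)\big)\le Ke^{-at-a^2/2}\big(1-\Phi(t)\big)\le\varepsilon.
$$
Therefore
$$
\mathrm{KL}(\varphi_0\|q)\ge\int(\sqrt q-\sqrt{\varphi_0})^2\ge\big(\sqrt{q(H)}-\sqrt{\varphi_0(H)}\big)^2\ge\varepsilon.\qquad\square
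$$

## D Full Derivation of Theorem 5.2

### D.1 The law of a slot

At time $n$, the last reset time $t$ of a slot is uniform on $\{1,\dots,n\}$. Put $S_t=\sum_{t\le s\le n}\varphi_{y_s}$ and $S_{n+1}=0$.

Given $t$, the state $\xi$ has density $\varphi_{y_t}$. Given also $\xi$, the tag is uniform on $(S_{t+1}(\xi),S_t(\xi))$, an interval of length $\varphi_{y_t}(\xi)$. So the conditional density of $(\xi,a)$ is
$$
1\{S_{t+1}(\xi)<a<S_t(\xi)\}.
$$
These intervals tile $(0,np_n(\xi))$. Averaging over $t$ shows that $(\xi,\alpha)=(\xi,a/n)$ has density $1\{0<\alpha<p_n(\xi)\}$.

### D.2 Proof of Proposition 5.1

With $\theta,u$ from (10), set
$$
H=(\sqrt{R+1}+\sqrt u+1)^2,\qquad\tau=\theta e^{-H},\qquad\Lambda=\log(1+1/\tau).
$$
Then $1/\tau\le e^{R^+}$ and $1\le\Lambda=O(R+L)$. For a normalized network $p$, define
$$
\mathcal E_\tau(x\mid p)=-\mathbb E_x\log(\tau+p/\varphi_x)\le\mathcal E(x\mid p).
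$$

**Bias.** Let $D=\mathcal E(x\mid p)$, and let $Y$ be as in Lemma A.2. Suppose first that $D\le R+1$. Then (6), (7), Hölder's inequality and (11) give
$$
\begin{aligned}
D-\mathcal E_\tau(x\mid p)&=\mathbb E_x\log(1+\tau e^Y)\le\theta+\mathbb E_x\big[|Y-D|\,1_{Y>H}\big]\\
&\le\theta+4e\theta u(\sqrt{R+1}+1)\le\varepsilon/2.
\end{aligned}
$$

If $D>R+1$, choose $\lambda$ so that $p'=(1-\lambda)p+\lambda\varphi_x$ has $\mathcal E(x\mid p')=R+1$. Since $\mathcal E(x\mid p')\le\log(1/\lambda)$, we have $\lambda\le e^{-2}$. Also $\tau+p'/\varphi_x\ge(1-\lambda)(\tau+p/\varphi_x)$. The first case, applied to $p'$, now gives
$$
\mathcal E_\tau(x\mid p)\ge R+1-\varepsilon/2+\log(1-e^{-2})>R.
$$
In both cases, $\min\{\mathcal E_\tau,R\}$ and $\min\{\mathcal E,R\}$ differ by at most $\varepsilon/2$.

**Mean.** Let
$$
\psi_x(\xi,\alpha)=\frac{\tau\varphi_x(\xi)}{\tau\varphi_x(\xi)+\alpha}\in(0,1).
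$$
Integrating over $0<\alpha<p_n(\xi)$ gives
$$
\mathbb E\psi_x=\tau\,\mathbb E_x\log\Big(1+\frac{p_n}{\tau\varphi_x}\Big)=\tau\Big(\log\frac1\tau-\mathcal E_\tau(x\mid p_n)\Big).
$$
So (5) is an unbiased estimate of $\mathcal E_\tau(x\mid p_n)$. By Jensen's inequality, $\mathbb E\psi_x\le\tau\Lambda$.

**Uniformity in $x$.** The function $\psi_x$ is the logistic function of
$$
\langle x,\xi\rangle-\|x\|^2/2+\log(\tau\varphi_0(\xi)/\alpha).
$$
This is an affine function of $\xi$ plus a function that does not depend on $x$. Hence the class $\{\psi_x\}$ has pseudo-dimension at most $d+1$.

We use the following theorem of [27]. Consider a class of $[0,1]$-valued functions of pseudo-dimension $P$, and let $0<\eta,\tau\le1/2$. A sample of
$$
O\Big(\frac{P\log(1/\tau)+\log(1/\delta)}{\eta^2\tau}\Big)
$$
independent points ensures, with probability at least $1-\delta$, that every empirical mean $\bar\psi$ satisfies
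$$
|\bar\psi-\mathbb E\psi|\le\eta(\bar\psi+\mathbb E\psi+\tau).
$$

Take $\eta=\varepsilon/(12\Lambda)$. The required sample size is at most $(d+\log\frac1\delta)e^{R^+}$. For every $x$ we obtain
$$
|\bar\psi_x-\mathbb E\psi_x|\le2\eta(2\mathbb E\psi_x+\tau)\le\tau\varepsilon/2.
$$
Thus $|\widehat{\mathcal E}(x)-\mathcal E_\tau(x\mid p_n)|\le\varepsilon/2$. Adding the bias completes the proof. $\square$

### D.3 The learner

Let $u_1=O(\log(eR))$ be the value of $u$ for the parameters $(R,1)$. Put
$$
R'=R+1+\log(2u_1)+\log(4/\varepsilon).
$$
The learner maintains two structures.

1. A tagged buffer with parameters $(R'+2,\varepsilon/6)$ and failure probability $\delta$.
2. An accumulator $Q$ with parameters $(R,1)$ and constant target $R$. Every $y_t$ is presented to it. It is frozen if an update would bring its mass to $2u_1$ or more.

To produce an output, the learner sets
$$
\mathcal X=\{x:\widehat{\mathcal E}(x)<R'+1\},\qquad T=\widehat{\mathcal E}+\varepsilon/6.
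$$
It runs the rehearsal rule from $\varphi_0$ with parameters $(R'+2,\varepsilon/6)$, for at most the number of updates allowed by Theorem 4.1. With $q$ the resulting network, it outputs
$$
q_n=\Big(1-\frac\varepsilon4\Big)q+\frac\varepsilon4\,\frac Q{|Q|}.
$$

**Size.** We have $R'+2=R+O(L)$, so $\sqrt{R'+2}\le\sqrt R+O(\sqrt L)$. The value $L'$ of $L$ for the parameters $(R'+2,\varepsilon/6)$ satisfies $L'\le L+O(1+\log L)$, so $\sqrt{L'}\le\sqrt L+O(1)$. All the exponents involved are therefore of the form $R^+$.

**Proof of (a).** Assume the event of Proposition 5.1. Then $|\widehat{\mathcal E}(x)-\mathcal E(x\mid p_n)|\le\varepsilon/6$ on $\mathcal X$, and $\mathcal X$ contains every $x$ with $\mathcal E(x\mid p_n)\le R'$. In particular, $T$ takes values in $[0,R'+2]$ and is attained by $p_n$.

By Theorem 4.1, rehearsal ends with $\mathcal E(x\mid q)\le\mathcal E(x\mid p_n)+\varepsilon/2$ on $\mathcal X$. The final mixing adds at most $-\log(1-\varepsilon/4)\le\varepsilon/2$. This proves the inequality for every $x$ of energy at most $R'$, which includes (a).

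**Proof of (b).** If the samples have capacity at most $R$, the constant target $R$ is attainable by (3). By Lemma B.2, the accumulator is never frozen. So every sample satisfies
$$
\mathcal E(y_t\mid q_n)\le\mathcal E(y_t\mid Q)+\log|Q|+\log(4/\varepsilon)\le R'.
$$
This settles the samples with $\mathcal E(y_t\mid p_n)>R'$, and the others were covered above. Averaging over the samples and using (2) gives $\mathrm{KL}(p_n\|q_n)\le\varepsilon$. $\square$

## E Full Derivation of Theorem 5.3

Write $C=C(X)$. For any density $q$, (3) and Jensen's inequality give
$$
\sum_x\nu^*(x)\,e^{C-\mathcal E(x\mid q)}=\sum_x\nu^*(x)\exp\Big(\mathbb E_x\log\frac q{p^*}\Big)\le\sum_x\nu^*(x)\,\mathbb E_x\frac q{p^*}=1.
$$
By Markov's inequality,
$$
\nu^*\{x:\mathcal E(x\mid q)\le C-8\}\le e^{-8}.\tag{14}
$$

Draw $y_1,\dots,y_n$ independently from $\nu^*$, and fix the learner's seed. Fix also a set $J$ of at most $K$ positions and a string of $B$ bits. The density $q$ decoded from these and from $(y_j)_{j\in J}$ is independent of the other samples. By (14), the probability that at least $n/4$ positions outside $J$ have $\mathcal E(y_i\mid q)\le C-8$ is at most $2^ne^{-2n}$.

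There are at most $2^{n+B}$ choices of $J$ and the string, and $B\le n/4$. So the probability that this happens for some choice is at most
$$
2^{9n/4}e^{-2n}\le e^{-0.44n}<1/5.
$$
Otherwise, the actual output gives energy above $C-8$ to at least $n-K-n/4\ge n/2$ samples. On the other hand, $p_n\ge\varphi_{y_i}/n$ gives $\mathcal E(y_i\mid p_n)\le\log n$ for every $i$.

Averaging over the seed, some fixed stream has the stated property with probability at least $4/5$. $\square$

## F Derivations for Section 5.3

### F.1 Proof of Proposition 5.4

Maintain a tagged buffer with parameters $(R+2,1/2)$ and failure probability $\delta/S$. With probability at least $1-\delta$, its estimate $\widehat{\mathcal E}_t$ satisfies Proposition 5.1 at every time $t$ at which a task ends. Assume this event.

Suppose a task ends at time $t$ with $2^{j-1}<t\le2^j$. Read the task again. Present each of its samples $x$ with $\widehat{\mathcal E}_t(x)\le R+1$ to an accumulator $Q_j$, with parameters $(R+3,1)$ and target $\widehat{\mathcal E}_t(x)+2$. As before, an accumulator is frozen if its mass would reach $2u$.

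Let $t'$ be the last task end in $(2^{j-1},2^j]$. Then $p_t\le2p_{t'}$, so
$$
\mathcal E(x\mid p_{t'})\le\widehat{\mathcal E}_t(x)+\tfrac12+\log2.
$$
Thus $p_{t'}$ attains all targets given to $Q_j$. If a point is presented with several targets, we use the smallest in the proof of Lemma B.2. That lemma shows that $Q_j$ is never frozen and that $|Q_j|<2u=O(\log(eR))$.

At time $n$, keep only the $O(R)$ accumulators with $2^j\ge ne^{-R}$. Output the normalization of $\sum_j2^jQ_j$, whose mass is at most $8nu$. (If this sum is zero, output any current sample.)

Suppose $\mathcal E(x\mid p_t)+\log(n/t)\le R$. Then $x$ was presented, and its accumulator has been kept. Therefore
$$
\mathcal E(x\mid q_n)\le\mathcal E(x\mid Q_j)+\log\frac{8nu}{2^j}\le\mathcal E(x\mid p_t)+\frac72+\log\frac nt+\log(8u).\qquad\square
$$

### F.2 Proof of Proposition 5.5

**(a)** Let $f$ be the density of $Y_1$, where
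$$
dY_s=g_s(Y_s/s)\,ds+dB_s,\qquad Y_0=0.
$$
A weak solution exists because $g$ is bounded. By Girsanov's theorem, the divergence of the law of $(sx+B_s)_{s\le1}$ from the law of this process is $\mathcal L_g(x)$. Passing to the endpoints gives $\mathcal E(x\mid f)\le\mathcal L_g(x)$.

**(b)** Let $m$ be the optimal denoiser for $q$, and put $\Delta_s=\|g_s-m_s\|\le\rho$. Write $\mathbb E_{x,s}$ and $\mathbb E_{q,s}$ for expectations over $x$ and over a weighted buffer sample, each with added noise of variance $1/s$. Since $m_s$ is a conditional mean, the excess training loss is
$$
\tfrac12\int_0^1\mathbb E_{q,s}\Delta_s^2\,ds\le\gamma.
$$

Put $A_v=e^{(\sqrt D+\sqrt v+1)^2}$. By (6), $\varphi_x$ is at most $A_vq$ plus a nonnegative function of integral at most $e^{-v}$. Gaussian convolution preserves this relation. Hence, for all $s\le1$,
$$
\mathbb E_{x,s}\Delta_s^2\le A_v\,\mathbb E_{q,s}\Delta_s^2+\rho^2e^{-v}.
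$$
Finally, $\|x-g_s\|^2-\|x-m_s\|^2\le2\rho\Delta_s$. By (1) and the Cauchy–Schwarz inequality,
$$
\mathcal L_g(x)-D\le\rho\int_0^1\mathbb E_{x,s}\Delta_s\,ds\le\rho\big(2\gamma A_v+\rho^2e^{-v}\big)^{1/2}.\qquad\square
$$
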